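\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{\bf A short proof of observation estimates for a semilinear heat equation in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the observation estimates of Zheng and Yu for
$\partial_ty-\Delta y+f(y)=0$ in $\R^n$. Here $f$ is locally Lipschitz with $f(0)=0$, and two
bounded solutions with $L^2$ data are observed at one time, on a set that contains a ball of
fixed radius in each cube of a tiling. The proof sums one Gaussian-weighted inequality over the
centers of the balls. It uses no cutoff functions, and it allows any H\"older exponent in $(0,1)$.
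For unbounded $L^2$ data and nonlinearities of power growth $p<1+4/n$, we deduce unique
continuation and a stability estimate whose constant depends on an $L^2$ bound for the solutions.
\end{abstract}

\section{Introduction}

Fix $T>0$ and a function $f:\R\to\R$. We consider real-valued solutions of
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
\partial_t y-\Delta y+f(y)=0 & \text{in } \R^n\times(0,T],\\
y(\cdot,0)=y^0 & \text{in } \R^n.
\end{array}
\right.
\end{equation}
The observation problem is to estimate the difference of two solutions on all of $\R^n$ from its
values at time $T$ on a subset $\omega$.

In a bounded convex domain this problem was solved by Phung and Wang \cite{PW}, using the parabolic
frequency function of Poon \cite{Poon}. For the linear equation in $\R^n$ with a bounded
potential, Duan, Wang and Zhang \cite[Lemma 3.3]{DWZ} proved an interpolation inequality from an
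equidistributed union of balls. Zheng and Yu \cite{ZY} obtained the estimates for \eqref{eq} that
we reprove here. Both \cite{DWZ} and \cite{ZY} first cut the solution off around each ball, in the
manner of \cite{EFV,PWZ}. The errors caused by the cutoff must then be compared with the solution.
This takes local energy and gradient estimates, and a separate lower bound for the local mass on a
time interval that depends on the solution. The same localized method is the starting point of the
recent work of Wang and Zhang \cite{WZ}, which treats the harder problem of observability from
measurable sets.

We show that none of this localization is needed. Give $\varphi=y_1-y_2$ a narrow Gaussian weight
centered at one of the balls. If at time $T$ half of the weighted mass lies in the ball, it is
observed. If not, the frequency is large at time $T$, hence also at earlier times, and the weighted
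mass has decayed by a very large factor. The resulting inequality (Theorem \ref{local}) has a
Gaussian weight in its remainder, so it can be summed over all the balls.

\textit{Notation:}
$B_\rho(x)$ is the open ball with center $x$ and radius $\rho$, and $\|\cdot\|_q$ is the norm of
$L^q(\R^n)$. We set $\|u\|_{H^{-1}}=\|(1-\Delta)^{-1/2}u\|_2$. All constants may depend on $n$.

The assumptions are those of \cite{ZY}. The first concerns the open set $\omega\subset\R^n$ and the
second concerns $f$.
\begin{itemize}
\item[$(A_1)$] There are pairwise disjoint open cubes $I_j$ $(j\ge1)$ of side $L$ whose union is
dense in $\R^n$, a number $r>0$, and points $x_j$ such that $B_r(x_j)\subset I_j\cap\omega$ for all $j$.
\item[$(A_2)$] $f$ is locally Lipschitz and $f(0)=0$.
\end{itemize}

\begin{theorem}\label{main}
Assume $(A_1)$ and $(A_2)$. For $i=1,2$, let $y_i\in L^\infty(\R^n\times(0,T))$ solve \eqref{eq}
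with initial value $y_i^0\in L^2(\R^n)\cap L^\infty(\R^n)$. Let $M$ bound $|y_1|$ and $|y_2|$, and
let $L_M$ be the Lipschitz constant of $f$ on $[-M,M]$.

\noindent$(i)$ For every $\beta\in(0,1)$ there is $C=C(L,r,\beta)$ such that
\begin{equation}\label{interp}
\int_{\R^n}|y_1-y_2|^2(x,T)\,dx\le
\Lambda\,\Big(\int_{\R^n}|y_1^0-y_2^0|^2dx\Big)^{1-\beta}
\Big(\int_\omega|y_1-y_2|^2(x,T)\,dx\Big)^{\beta},
\end{equation}
where $\Lambda=\exp\big(C(1+T^{-1}+L_MT+L_M^{2/3})\big)$.

\noindent$(ii)$ There is $C=C(L,r,T,L_M)$ such that, if $y_1^0\ne y_2^0$, then
\begin{equation}\label{obs}
\int_{\R^n}|y_1^0-y_2^0|^2dx\le
C\exp\Big(C\frac{\|y_1^0-y_2^0\|_2^2}{\|y_1^0-y_2^0\|_{H^{-1}}^2}\Big)
\int_\omega|y_1-y_2|^2(x,T)\,dx .
\end{equation}
\end{theorem}

\begin{remark}
We comment on the statement and on the sources of the proof.
\begin{itemize}
\item[(a)] Any fixed choice of $\beta$ gives \cite[Theorem 1.1]{ZY}. In \cite{DWZ,ZY} the exponent is
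one particular number determined by the geometry, whereas here it is arbitrary. The power
$L_M^{2/3}$ is the one found in \cite{DWZ}.
\item[(b)] The ingredients are known. Lemma \ref{freq} is the classical computation of
Agmon--Nirenberg \cite{AN} and Bardos--Tartar \cite{BT}. The passage to the harmonic oscillator by
similarity variables is standard in unique continuation; see \cite{KT,CK}. That a frequency bound
confines the weighted mass to a small ball is an idea used in \cite{EFV,PW}. Kukavica and Xu
\cite{KX} remove a Gaussian weight by integrating over its center, in order to bound solutions from
below in time. The deduction of $(ii)$ from $(i)$ is the $H^{-1}$ argument of \cite{PW,ZY}, written
more briefly.
\item[(c)] The simplification lies in Theorem \ref{local} and its summation. These replace the whole
of \cite[Section 3]{ZY}, including the results quoted there without proof.
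\end{itemize}
\end{remark}

For unbounded initial data we use a growth condition.
\begin{itemize}
\item[$(A_3)$] $f\in C^1(\R)$, $f(0)=0$, and there are $C_f>0$ and $p>1$ such that
\[
|f(a)-f(b)|\le C_f(|a|^{p-1}+|b|^{p-1})|a-b|\qquad(a,b\in\R).
\]
\end{itemize}

\begin{theorem}\label{second}
Assume $(A_1)$ and $(A_3)$ with $p<1+4/n$. For $i=1,2$, let
$y_i\in C([0,T];L^2(\R^n))\cap L^\infty_{loc}((0,T);L^\infty(\R^n))$ solve \eqref{eq} with initial
value $y_i^0$, and let $K$ bound $\|y_i(t)\|_2$ on $[0,T]$. For every $\beta\in(0,1)$ there is
$C=C(L,r,\beta,p,C_f,T,K)$ such that
\begin{equation}\label{stab}
\int_{\R^n}|y_1-y_2|^2(x,T)\,dx\le C\Big(\int_\omega|y_1-y_2|^2(x,T)\,dx\Big)^\beta .
\end{equation}
If $\|y_i^0\|_2\le\rho$ for $i=1,2$ and $T\le T^*(p,C_f,\rho)$, the time given by Lemma
\ref{smooth}, one can take $K=2\rho$.

Moreover, if $y_1(\cdot,T)=y_2(\cdot,T)$ on $\omega$, or on any nonempty open set, then $y_1=y_2$
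on $\R^n\times[0,T]$.
\end{theorem}

\begin{remark}
In \cite[Theorem 1.2]{ZY} the constant in \eqref{stab} is expressed through $\|y_i^0\|_2$. The
statement there refers to the local existence time $T^*$, and the proof uses a bound valid only up to
that time. Theorem \ref{second} covers this short-time setting. For longer times we claim only the
dependence on $K$.
\end{remark}

Section 2 collects standard facts about solutions. Section 3 proves the local inequality, and
Section 4 derives the two theorems from it. Appendix A contains a smoothing estimate that is needed
only for Theorem \ref{second}.

\section{Basic properties of the system (\ref{eq})}

Solutions are understood in the mild sense, that is, through Duhamel's formula. In Theorem
\ref{second} the formula is required only on compact subintervals of $(0,T)$.

The solutions in Theorem \ref{main} belong to $C([0,T];L^2)$. Indeed, $f(y_i)=a_iy_i$ with $a_i$
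bounded. The linear equation with potential $a_i$ has a unique bounded mild solution, and its Picard
iterates converge both in $L^\infty$ and in $C([0,T];L^2)$. Hence $\varphi=y_1-y_2$ satisfies
\begin{equation}\label{lin}
\varphi\in C([0,T];L^2(\R^n)),\qquad \partial_t\varphi-\Delta\varphi=F,\qquad |F|\le m|\varphi|,
\end{equation}
with $F=f(y_2)-f(y_1)$ and $m=L_M$. This is all that we use about $\varphi$. Since
$F\in L^2(\R^n\times(0,T))$, the $L^2$ theory of the heat equation \cite{LM} gives, for $0<\delta<T$,
\begin{equation}\label{reg}
\varphi\in H^1(0,T;H^{-1})\cap L^2(0,T;H^1),\qquad
\varphi\in H^1(\delta,T;L^2)\cap L^2(\delta,T;H^2).
\end{equation}
Multiplying the equation by $\varphi$ and applying Gronwall's inequality, we get
\begin{equation}\label{energy}
\|\varphi(t)\|_2\le e^{m(t-t')}\|\varphi(t')\|_2\qquad(0\le t'\le t\le T).
\end{equation}

Estimates of the following type are well known \cite{Weissler,BC}. A proof is given in Appendix A.

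\begin{lemma}\label{smooth}
Assume $(A_3)$ with $p<1+4/n$, and let
$y\in C([0,T];L^2)\cap L^\infty_{loc}((0,T);L^\infty)$ solve \eqref{eq}.

\noindent$(i)$ If $\|y(t)\|_2\le K$ on $[0,T]$, then $\|y(t)\|_\infty\le Ct^{-n/4}$ on $(0,T]$, where
$C=C(p,C_f,T,K)$ is nondecreasing in $T$.

\noindent$(ii)$ For every $\rho>0$ there is $T^*=T^*(p,C_f,\rho)>0$ such that $\|y^0\|_2\le\rho$ and
$T\le T^*$ imply $\|y(t)\|_2\le2\rho$ on $[0,T]$.
\end{lemma}

\section{A local observation inequality}

In this section $r$ is any positive number, and $(A_1)$ is not used.

\begin{theorem}\label{local}
Let $\varphi$ satisfy \eqref{lin}. Let $x_0\in\R^n$, $r>0$, $\ell>1$ and $h>0$, with
\begin{equation}\label{hsmall}
\ell h\le T,\qquad 16\,m^2\ell^2h^3\le r^2,
\end{equation}
and put $t_0=T-(\ell-1)h$. Then
\begin{equation}\label{key}
\begin{split}
\int_{\R^n}\varphi(x,T)^2e^{-\frac{|x-x_0|^2}{4h}}dx
\le{}& 2\int_{B_r(x_0)}\varphi(x,T)^2dx\\
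&+\ell^{-\frac{r^2}{32h}}\,e^{2m(T-t_0)}
\int_{\R^n}\varphi(x,t_0)^2e^{-\frac{|x-x_0|^2}{4\ell h}}dx .
\end{split}
\end{equation}
\end{theorem}

We need one lemma on the frequency function. It will be used again for Theorem \ref{main}$(ii)$.

\begin{lemma}\label{freq}
Let $A\ge0$ be self-adjoint in a real Hilbert space $X$ with norm $\|\cdot\|$. Suppose that
$v\in H^1(0,b;X)\cap L^2(0,b;D(A))$ does not vanish at any point of $[0,b]$. Put $g=v'+Av$ and
$N=\|A^{1/2}v\|^2/\|v\|^2$. Then $\ln\|v\|$ and $N$ are absolutely continuous on $[0,b]$, and almost
everywhere
\begin{equation}\label{two}
\big|(\ln\|v\|)'+N\big|\le\frac{\|g\|}{\|v\|},\qquad N'\le\frac{\|g\|^2}{2\|v\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\|A^{1/2}v\|^2$ is absolutely continuous with derivative $2\langle Av,v'\rangle$. This
is clear for bounded $A$ and follows in general by spectral truncation. The first inequality comes
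from $\langle v,v'\rangle=-N\|v\|^2+\langle v,g\rangle$. For the second, note that $w=Av-Nv$ is
orthogonal to $v$. Therefore
\[
\tfrac12\|v\|^2N'=\langle w,v'\rangle=\langle w,g-Av\rangle
=\langle w,g\rangle-\|w\|^2\le\tfrac14\|g\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
By translation we may take $x_0=0$.

\medskip
\noindent{\it Step 1. We change variables.}
For $0\le\tau\le b:=\ln\ell$, set
\[
s=\ell he^{-\tau},\qquad t=T+h-s,\qquad
w(z,\tau)=\varphi(\sqrt s\,z,t),\qquad v=s^{n/4}e^{-|z|^2/8}\,w .
\]
As $\tau$ goes from $0$ to $b$, the scale $s$ decreases from $\ell h$ to $h$, and $t$ increases from
$t_0>0$ to $T$, with $dt=s\,d\tau$. Also
\begin{equation}\label{norm}
\|v(\tau)\|_2^2=\int_{\R^n}\varphi(x,t)^2e^{-\frac{|x|^2}{4s}}dx .
\end{equation}
Let $A=-\Delta+|z|^2/16$ be the harmonic oscillator, which is self-adjoint in $L^2(\R^n)$ with domain
$\{u\in H^2:|z|^2u\in L^2\}$. By \eqref{reg} and the Gaussian factor,
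$v\in H^1(0,b;L^2)\cap L^2(0,b;D(A))$. Direct differentiation gives
\begin{gather*}
\partial_\tau w-\Delta w+\tfrac12z\cdot\nabla w=sF(\sqrt s\,z,t),\\
A\big(e^{-|z|^2/8}w\big)=e^{-|z|^2/8}\big(-\Delta w+\tfrac12z\cdot\nabla w+\tfrac n4w\big).
\end{gather*}
Since $\partial_\tau s^{n/4}=-\frac n4s^{n/4}$, it follows that
\begin{equation}\label{g}
g:=\partial_\tau v+Av=s^{1+n/4}e^{-|z|^2/8}F(\sqrt s\,z,t),\qquad\text{so}\quad |g|\le ms|v|.
\end{equation}

\noindent{\it Step 2. We prove \eqref{key}.}
The left side of \eqref{key} is $\|v(b)\|_2^2$. We may assume that it exceeds
$2\int_{B_r(0)}\varphi(x,T)^2dx$, for otherwise there is nothing to prove. Then $\varphi(T)\ne0$, so
$v$ does not vanish on $[0,b]$, by \eqref{energy}, and Lemma \ref{freq} applies. Moreover, at least
half of $\|v(b)\|_2^2$ comes from the region $|z|\ge r/\sqrt h$. Hence
\[
N(b)\ge\frac{1}{\|v(b)\|_2^2}\int_{\R^n}\frac{|z|^2}{16}\,v(z,b)^2dz\ge\frac{r^2}{32h}.
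\]
By \eqref{two} and \eqref{g}, $N'\le m^2s^2/2$. Since $\int_0^bs^2d\tau\le\ell^2h^2/2$, condition
\eqref{hsmall} gives
\[
N(\tau)\ge N(b)-\frac{m^2\ell^2h^2}{4}\ge\frac{r^2}{64h}\qquad(0\le\tau\le b).
\]
The first inequality in \eqref{two} now yields $(\ln\|v\|_2)'\le-r^2/(64h)+ms$. Integrating over
$[0,b]$, we obtain
\[
\|v(b)\|_2^2\le\ell^{-\frac{r^2}{32h}}e^{2m(T-t_0)}\|v(0)\|_2^2 .
\]
By \eqref{norm}, the right side is the last term of \eqref{key}.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $\varphi=y_1-y_2$, $m=L_M$ and $R=\sqrt n\,L$.

\medskip
\noindent{\it Step 1. We prove \eqref{interp}.}
For all $x\in\R^n$ and $0<s\le1$,
\begin{equation}\label{sum}
e^{-\frac{R^2}{4s}}\le\sum_je^{-\frac{|x-x_j|^2}{4s}}\le C_0,
\end{equation}
with $C_0=C_0(r)\ge1$. The lower bound holds because the cubes form a locally finite family, so
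their closures cover $\R^n$ and some $x_j$ is within distance $R$ of $x$. For the upper bound, note
that $e^{-|x-x_j|^2/4}\le e^{r^2/4}e^{-|x-\xi|^2/8}$ for $\xi\in B_r(x_j)$. Average this over
$\xi\in B_r(x_j)$ and sum, using that the balls are disjoint.

Choose
\[
\ell=\exp\Big(\frac{8R^2}{(1-\beta)r^2}\Big),\qquad
h_0=\min\Big\{\frac1\ell,\ \frac T\ell,\ \Big(\frac r{4m\ell}\Big)^{2/3}\Big\},
\]
omitting the last entry if $m=0$. For $0<h\le h_0$, condition \eqref{hsmall} holds and $\ell h\le1$.
Write $\varepsilon=e^{-R^2/(4h)}$ and $\varepsilon_0=e^{-R^2/(4h_0)}$, so that
$\ell^{-r^2/(32h)}=\varepsilon^{1/(1-\beta)}$. Put
\[
U=\|\varphi(T)\|_2^2,\qquad V=\int_\omega\varphi(x,T)^2dx,\qquad E=C_0e^{2mT}\|\varphi(0)\|_2^2 .
\]
Sum \eqref{key} over the centers $x_0=x_j$. By \eqref{sum} and \eqref{energy},
\begin{equation}\label{eps}
\varepsilon U\le2V+\varepsilon^{\frac1{1-\beta}}E\qquad(0<\varepsilon\le\varepsilon_0).
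\end{equation}
We may assume $U>0$, and $U\le E$ by \eqref{energy}. Take
$\varepsilon=\varepsilon_0\big(U/(2E)\big)^{(1-\beta)/\beta}\le\varepsilon_0$. Then the last term of
\eqref{eps} is at most $\varepsilon U/2$. Thus $\varepsilon U\le4V$, which is the same as
\[
U\le(4V/\varepsilon_0)^\beta(2E)^{1-\beta}.
\]
Since $\ln(1/\varepsilon_0)\le C(L,r,\beta)(1+T^{-1}+m^{2/3})$, this proves \eqref{interp}.

\medskip
\noindent{\it Step 2. We prove \eqref{obs}.}
Let $\chi=\|\varphi(0)\|_2^2/\|\varphi(0)\|_{H^{-1}}^2$ and $k=1+m$. Apply Lemma \ref{freq} with
$X=H^{-1}$, $A=1-\Delta$, $D(A)=H^1$ and $v=\varphi$, on any interval $[0,b]$ where $\varphi$ does
not vanish. This is allowed by \eqref{reg}. Here
\[
N=\frac{\|\varphi\|_2^2}{\|\varphi\|_{H^{-1}}^2}\ge1,\qquad
\frac{\|g\|_{H^{-1}}}{\|\varphi\|_{H^{-1}}}
\le\frac{\|F+\varphi\|_2}{\|\varphi\|_{H^{-1}}}\le k\sqrt N .
\]
So \eqref{two} gives $N'\le k^2N/2$ and $(\ln\|\varphi\|_{H^{-1}})'\ge-(1+k)N$. Hence
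$N\le e^{k^2T/2}\chi$, and
\[
\|\varphi(b)\|_{H^{-1}}\ge e^{-C_1\chi}\|\varphi(0)\|_{H^{-1}},\qquad C_1=(1+k)Te^{k^2T/2}.
\]
This bound does not depend on $b$. By continuity $\varphi$ has no first zero in $[0,T]$, so we may
take $b=T$. Using $\chi\le e^\chi$ and then \eqref{interp} with $\beta=1/2$, we find
\[
\|\varphi(0)\|_2^2=\chi\|\varphi(0)\|_{H^{-1}}^2
\le e^{(1+2C_1)\chi}\,U
\le\Lambda e^{(1+2C_1)\chi}\,\|\varphi(0)\|_2\,V^{1/2}.
\]
Dividing by $\|\varphi(0)\|_2$ and squaring gives \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem \ref{second}}

\begin{proof}
Let $\varphi=y_1-y_2$ and $0<\delta<T$. By Lemma \ref{smooth}$(i)$, both solutions are bounded on
$\R^n\times[\delta,T]$ by $M=C\delta^{-n/4}$, and $(A_3)$ gives $L_M\le2C_fM^{p-1}$. So Theorem
\ref{main} applies on $[\delta,T]$. Taking $\delta=T/2$ in \eqref{interp} and using
$\|\varphi(T/2)\|_2\le2K$, we get \eqref{stab}. The assertion that one can take $K=2\rho$ is Lemma
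\ref{smooth}$(ii)$.

Now suppose that $\varphi(T)=0$ on a ball $B_{r_0}(x_0)$. Given $R_0>0$, fix $\ell$ with
$\ln\ell>8R_0^2/r_0^2$. On $[T/2,T]$ the function $\varphi$ satisfies \eqref{lin} for some $m$. For
all small $h$, Theorem \ref{local} and \eqref{energy} give
\[
\int_{B_{R_0}(x_0)}\varphi(x,T)^2dx\le
e^{\frac{R_0^2}{4h}}\,\ell^{-\frac{r_0^2}{32h}}\,e^{mT}\|\varphi(T/2)\|_2^2 .
\]
The right side tends to $0$ as $h\to0$. Since $R_0$ is arbitrary, $\varphi(T)=0$ on $\R^n$. Then
\eqref{obs} on $[\delta,T]$ forces $\varphi(\delta)=0$ for every $\delta\in(0,T)$, and $\varphi(0)=0$
by continuity.
\end{proof}

\section{Appendix A}

\begin{proof}[Proof of Lemma \ref{smooth}]
Put $\kappa=n(p-1)/4<1$. By $(A_3)$, $|f(y)|\le C_f|y|^p$. We also use
$\|e^{t\Delta}u\|_\infty\le t^{-n/4}\|u\|_2$, which is the Cauchy--Schwarz inequality for the heat
kernel.

\medskip
\noindent{\it Step 1. We prove $(i)$.}
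Suppose first that $y$ is bounded, so that $Q=\sup_{0<t\le T}t^{n/4}\|y(t)\|_\infty$ is finite. For
$0<\theta\le1/2$, Duhamel's formula on $[(1-\theta)t,t]$ gives
\[
\|y(t)\|_\infty\le(\theta t)^{-n/4}K+C_f\,\theta t\,(t/2)^{-np/4}Q^p .
\]
Hence $Q\le\theta^{-n/4}K+c\,\theta Q^p$, where $c=2^{np/4}C_fT^{1-\kappa}$. The choice
$\theta=(2+2cQ^{p-1})^{-1}$ makes the last term at most $Q/2$, so
\[
Q\le2K\,(2+2cQ^{p-1})^{n/4}.
\]
The right side grows like $Q^\kappa$ and $\kappa<1$. Therefore $Q$ is bounded in terms of $p$, $C_f$,
$T$ and $K$, by a quantity that is nondecreasing in $T$. In the general case, apply this to
$y(\cdot+\delta)$ on $[0,T-2\delta]$ and let $\delta\to0$. The bound extends to $t=T$ because $y$ is
continuous in $L^2$.

\medskip
\noindent{\it Step 2. We prove $(ii)$.}
Let $T\le1$, and let $t_1\in(0,T]$ be the largest time such that $\|y(t)\|_2\le2\rho$ on $[0,t_1]$. By
$(i)$, $\|y(t)\|_\infty\le C_*t^{-n/4}$ on $(0,t_1]$, with $C_*=C(p,C_f,1,2\rho)$. Duhamel's formula,
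started at a time $\delta$ that we let tend to $0$, gives
\[
\|y(t_1)\|_2\le\rho+2\rho\,C_fC_*^{p-1}\frac{T^{1-\kappa}}{1-\kappa}.
\]
Choose $T^*\le1$ so that the right side is less than $2\rho$ for $T\le T^*$. For such $T$, continuity
forces $t_1=T$.
\end{proof}

\end{document}
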